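# AUDITING THE PREDICTOR: HONEST ROOT-$n$ CAUSAL INFERENCE BELOW THE $d/2$ SMOOTHNESS BARRIER

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment effect is to be transported from $n$ labeled trial units to a population represented by $m\ge n$ covariate vectors in dimension $d$. The density ratio is unknown and $\beta$-smooth. The outcome regressions and the source covariate law are arbitrary. For $\beta<d/2$, no estimator is uniformly root-$n$ consistent. We show that an untrusted predictor lets confidence intervals cross this barrier. We construct one interval that has finite-sample coverage for every predictor and shortens when the predictor is accurate. If the predictor's error is at most $n^{-1/4}$, the expected length is

$$n^{-1/2}+\big(n\sqrt{\min(m,n^2)}\big)^{-\beta/d},$$

up to logarithms in the second term, and we prove a matching lower bound. The root-$n$ threshold therefore falls to $d/3$ when the samples have comparable size, and to $d/4$ when target covariates are abundant. We also determine, up to logarithms, the optimal length for every predictor error when $m\asymp n$, and the boundary of the root-$n$ region for all $m$.

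## 1 Introduction

A trial is run in one population and its conclusion is needed in another. The analyst has covariates from the second population and a black-box model that predicts potential outcomes. The model may be excellent, but nobody can guarantee that it is.

When the density ratio between the populations is known, this is a settled problem. Weighted residuals correct any predictor, and predictor quality affects only the variance. Anonymous (2027) develops this approach as transport-calibrated causal prediction-powered inference (TC-CPI). That paper also identifies the obstacle that arises when the ratio is learned. A drift term appears, and validity is proved under the assumption that it is $o_p(n^{-1/2})$. Even at the orthogonal endpoint of TC-CPI, the drift pairs the ratio error with the predictor error. Assuming that it is small therefore amounts to trusting the predictor again.

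Existing methods that leave the outcome regression unrestricted pay for its worst case. They cannot reach root-$n$ precision when the ratio has fewer than $d/2$ derivatives (Robins et al., 2009). This leads to the following question:

*Can a predictor that is never assumed to be accurate make root-$n$ inference possible where it otherwise is not?*

It can. The drift is an inner product between fine-scale features of the ratio and of the predictor's residual. Estimating the residual on $k$ cells takes about $k$ labels. Confirming that it is nearly zero takes far fewer, and target covariates reduce the number further. An interval can therefore audit the predictor at resolutions where the data could not correct it. The resulting thresholds are all sharp.

| Predictor error | Target covariates | Smoothness threshold for honest root-$n$ length |
|---|---|---|
| of constant order | any number | impossible for $\beta<d/2$ |
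| at most $n^{-1/4}$ | $m\asymp n$ | $d/3$ |
| at most $n^{-1/4}$ | $m=n^{q}$, $1\le q\le2$ | $d/(2+q)$ |
| at most $n^{-1/4}$ | $m\ge n^2$ | $d/4$ |

Coverage never depends on the first column.

**Contributions.**

1. **An audited interval.** For any bounded feature map, we give an interval with finite-sample coverage for arbitrary predictors, outcome regressions, and covariate laws (Section 3 and Theorem 4.1).
2. **A gain in rate.** For Hölder ratios, the interval attains root-$n$ length below the $d/2$ barrier without knowing the predictor's error (Theorem 4.2).
3. **Matching limits.** No honest procedure improves these thresholds, even with an exactly correct predictor (Theorem 4.3 and Corollary 4.2).

Section 2 gives the model, Section 3 the procedure, and Section 4 the theory. Section 5 discusses scope. All proofs are in Appendix A.

## 2 Setup, Assumptions, and Prior Work

**Data and estimand.** We observe $n\ge8$ iid source units $(X,T,Y)\sim P$ and, independently, $m\ge n$ iid target covariates from $Q_X$. Potential outcomes lie in $[0,1]$. Put $\tau(x)=\mathbb E\{Y(1)-Y(0)\mid X=x\}$ and $\theta_Q=\mathbb E_Q\tau(X)$.

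The predictor $f=(f_0,f_1)$ is any pair of measurable $[0,1]$-valued functions fixed independently of the data. Write $\tau_f=f_1-f_0$ and $\Delta=\tau-\tau_f$. The *predictor error* is $\|\Delta\|$, the $L_2(P_X)$ norm.

**Assumption 2.1 (Identification).** *Consistency and conditional exchangeability hold under $P$. The propensity $e(x)\in[\epsilon,1-\epsilon]$ is known. The function $\tau$ is the same in both populations.*

**Assumption 2.2 (Population overlap).** *The ratio $r=dQ_X/dP_X$ satisfies $1/B\le r\le B$ for a known $B>1$.*

**Assumption 2.3 (Ratio smoothness).** *Covariates lie in $[0,1]^d$. For known $\beta>0$ and $L>1$, a version of $r$ has all derivatives of order at most $\ell=\lceil\beta\rceil-1$ bounded by $L$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.*

Nothing else is assumed about $\tau$, $f$, or $P_X$. In particular, $P_X$ need not have a density. Some restriction on $r$ is unavoidable when $\tau$ is arbitrary (Robins & Ritov, 1997).

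An interval is *honest* if it covers $\theta_Q$ with probability at least $1-\alpha$ under every law satisfying these assumptions. For $\eta\in[0,1]$, define

$$\mathrm{Len}(n,m,\eta)=\inf_{I\text{ honest}}\ \sup_{\|\Delta\|\le\eta}\mathbb E|I| .$$

The bound $\eta$ specifies where length is measured. It plays no part in the coverage requirement.

**Relation to prior work.** Prediction-powered inference (Angelopoulos et al., 2023) and TC-CPI use untrusted predictions to reduce variance. Double machine learning (Chernozhukov et al., 2018) and its optimality theory (Balakrishnan et al., 2023) take nuisance error bounds as assumptions. Higher-order methods (Robins et al., 2008; Newey & Robins, 2018) and the recent method of Gu et al. (2026), which leaves one nuisance unrestricted, improve worst-case error. All worst-case guarantees remain subject to the $d/2$ barrier. Liu et al. (2020) use second-order U-statistics to detect that a bias is large. We need the opposite guarantee, an upper confidence bound on the whole bias.

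Several ingredients come from other problems. Estimating a fit's risk to obtain adaptive confidence sets follows Robins & van der Vaart (2006). Lee & Barber (2021) use repeated covariate values for distribution-free inference on a conditional mean. The resolutions $n^{3/2}$ and $n\sqrt m$ are those of discrete closeness testing (Chan et al., 2014; Bhattacharya & Valiant, 2015). Multiscale tests in weak norms appear in Do Ba et al. (2011) and Tang & Yang (2023). Our use of target covariates is an operator version of the flattening step of Diakonikolas & Kane (2016).

The leverage adjustment below resembles Vovk (2001), and Lemma A.1 adapts exchangeability arguments of Mourtada & Rosasco (2022). The lower bound combines masking by heavy atoms (Valiant, 2011) with moment matching (Wu & Yang, 2019), which Zeng et al. (2024) applied to treatment effects. Section A.6 adapts the construction of Robins et al. (2009). To our knowledge, the interval and the optimal lengths below are new.

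## 3 Audited Prediction-Powered Intervals

We describe the procedure for a general ratio model and specialize later. Let $E=E_1\oplus\dots\oplus E_J$ be a separable Hilbert space with orthogonal projections $\Pi_i$ and dimensions $k_i\le\infty$. Let $\phi$ be a measurable feature map into $E$ with $\|\phi(x)\|\le1$.

**Assumption 3.1 (Block model).** *There are $c_i\in E_i$ and a function $\tilde r$ such that*

$$r=\sum_{i=1}^J c_i^\top\phi+\tilde r,\qquad \|c_i\|\le C_i,\qquad \sup|c_i^\top\phi|\le A_i,\qquad \sup|\tilde r|\le\gamma,$$

*where $C_i$, $A_i$, and $\gamma$ are known.*

**Data blocks.** Put $N=\lfloor n/8\rfloor$ and $M=\lfloor m/8\rfloor$. From the source, take disjoint blocks $\mathcal L_0,\mathcal L_1,\mathcal L_2$ of size $N$ and a further block $\mathcal V$ of independent Poisson$(N)$ size. From the target, take a block $\mathcal U$ of size $M$ and a further block $\mathcal W$ of independent Poisson$(M)$ size. If either sample runs out, report $[-1,1]$. This has probability $O(1/n)$ and cannot hurt coverage, so we analyze the ideal experiment in which it never happens.

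**Estimator.** The residual

$$R=\frac{T\{Y-f_1(X)\}}{e(X)}-\frac{(1-T)\{Y-f_0(X)\}}{1-e(X)}$$

satisfies $|R|\le1/\epsilon$ and $\mathbb E(R\mid X)=\Delta(X)$. For $j=0,1,2$, let $\hat b^{(j)}$ be the average of $\phi(X)R$ over $\mathcal L_j$. Its mean is $b=\mathbb E_P(\phi\Delta)$. With $G=\mathrm{Id}+\sum_{x\in\mathcal V}\phi(x)\phi(x)^\top$, define

$$\hat g(x)=\frac{N\,\phi(x)^\top G^{-1}\hat b^{(0)}}{1+\phi(x)^\top G^{-1}\phi(x)},\qquad \hat\theta=\frac1M\sum_{x\in\mathcal U}\{\tau_f(x)+\hat g(x)\}. \tag{1}$$

This is a target average of a ridge-corrected predictor. The denominator removes the bias caused by inverting a noisy Gram matrix. What remains is a drift that is linear in the ratio.

**Proposition 3.1 (Linear drift).** *Under Assumptions 2.1, 2.2, and 3.1, put $b_i=\Pi_iG^{-1}b$. For a constant $C$ depending only on $B$ and $\epsilon$,*

$$\mathbb E\Big|\hat\theta-\theta_Q+\sum_{i=1}^Jc_i^\top b_i\Big|\le C(n^{-1/2}+\gamma).$$

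**Audit.** We bound the drift by estimating a norm of each $b_i$. The target covariates choose the norm. Define

$$\psi_i=\Pi_iG^{-1}\phi,\qquad W_i=\mathrm{Id}+\sum_{x\in\mathcal W}\psi_i(x)\psi_i(x)^\top,$$

$$\hat\Gamma_i=(\Pi_iG^{-1}\hat b^{(1)})^\top W_i^{-1}(\Pi_iG^{-1}\hat b^{(2)}).$$

The two labeled blocks are independent, so outcome noise does not contribute to the mean of $\hat\Gamma_i$. Put

$$s_i=\min\{A_i,C_i/\sqrt n\},\qquad u_i=\frac{\sqrt{n+\min(k_i,m)}}{nm}.$$

The audited interval is $\hat I=[\hat\theta-\hat\rho,\hat\theta+\hat\rho]$, where

$$\hat\rho=\frac\kappa\alpha\left[n^{-1/2}+\gamma+J\sum_{i=1}^J\min\Big\{s_i,\ \sqrt{(C_i^2+ms_i^2)(\hat\Gamma_i^++u_i)}\Big\}\right]. \tag{2}$$

Here $\hat\Gamma_i^+=\max(\hat\Gamma_i,0)$, and $\kappa$ is the constant of Theorem 4.1.

## 4 Theory: Validity, Gain, and the New Barrier

We first prove coverage and a length bound in the block model. We then apply them to Hölder ratios and show that the resulting thresholds cannot be improved.

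### 4.1 Finite-sample validity with a learned ratio

**Theorem 4.1 (Coverage and adaptive length).** *There is a constant $\kappa$, depending only on $B$ and $\epsilon$, such that $\hat I$ covers $\theta_Q$ with probability at least $1-\alpha$ under Assumptions 2.1, 2.2, and 3.1. For a constant $C$ depending only on $B,\epsilon,\alpha$,*

$$\mathbb E|\hat I|\le C\left[n^{-1/2}+\gamma+J\sum_{i=1}^J\min\left\{s_i,\ \Big(s_i+\frac{C_i}{\sqrt m}\Big)\Big(\|\Delta\|+\frac{\{n+\min(k_i,m)\}^{1/4}}{\sqrt n}\Big)\right\}\right].$$

Using one block and $n$ of the target covariates gives a dimension-free consequence.

**Corollary 4.1 (Kernel ratios).** *Under Assumptions 2.1 and 2.2, suppose $r$ has norm at most $H$ in a separable reproducing kernel Hilbert space whose kernel is bounded by one. Then $\hat I$ has coverage $1-\alpha$ and*

$$\mathbb E|\hat I|\le \frac{C}{\sqrt n}\Big\{1+H\big(\|\Delta\|+n^{-1/4}\big)\Big\}.$$

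The usual complexity term $H/\sqrt n$ is multiplied by the predictor's error, down to a floor of $n^{-1/4}$. An accurate predictor thus permits root-$n$ length with $H$ as large as $n^{1/4}$.

### 4.2 Crossing the smoothness barrier

From now on, let $a=\beta/d\in(0,1/2)$ and

$$\bar m=\min(m,n^2),\qquad \Phi=\Big(\frac{\eta^2}{\bar m}+\frac1{n\sqrt{\bar m}}\Big)^{a}.$$

Constants may depend on $\beta,d,L,B,\epsilon,\alpha$.

**Theorem 4.2 (Hölder ratios).** *Under Assumptions 2.1–2.3, the audited interval with the multiscale features of Section A.4 is honest. It does not depend on $\eta$, and whenever $\|\Delta\|\le\eta$,*

$$\mathbb E|\hat I|\le C\big\{n^{-1/2}+(\log n)^{5/2}(\Phi+\eta n^{-a})\big\}.$$

The predictor need not be external. Any learner may be trained on a separate half of the labels, and the theorem applies conditionally on that half. If the learner reaches error $n^{-1/4}$ and $\beta>d/3$, the interval has root-$n$ length. If the learner fails, the interval still covers.

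The same construction handles an unknown propensity when each $r/e_t$ satisfies Assumptions 2.2 and 2.3, where $e_1=e$ and $e_0=1-e$. Apply it to arm $t$ with base measure $e_tP_X$, residual $\mathbf 1\{T=t\}\{Y-f_t(X)\}$, and only the arm-$t$ units of $\mathcal V$. The proofs use only that the base measure has mass at most one. Predictor error is then measured arm by arm. Taking $Q_X=P_X$ gives the $d/3$ guarantee for the ordinary observational average treatment effect.

### 4.3 What an accurate predictor cannot remove

**Theorem 4.3 (Lower bound).** *Let $\alpha\le1/4$ and $e\equiv1/2$. For every predictor with values in $[1/4,3/4]$,*

$$\mathrm{Len}(n,m,\eta)\ge c\Big\{n^{-1/2}+(\log n)^{-8}\,\Phi+(\eta n^{-2a})^{1/(1+2a)}\Big\}.$$

At $\eta=1$, the last term is the classical bound $n^{-2\beta/(2\beta+d)}$. The middle term persists at $\eta=0$. It is the cost of confirming that a correct predictor is correct.

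Write $\mathrm{Len}\approx n^{-1/2}+\Psi$ if the upper and lower bounds agree up to constants and powers of $\log n$ multiplying $\Psi$ only.

**Corollary 4.2 (Optimal lengths and the root-$n$ region).** *In the setting of Theorem 4.3:*

1. *If $\eta\le n^{-1/4}$, then $\mathrm{Len}\approx n^{-1/2}+(n\sqrt{\bar m})^{-a}$ for every $m\ge n$.*
2. *If $m\asymp n$, then $\mathrm{Len}\approx n^{-1/2}+(\eta^2/n)^a+n^{-3a/2}$ for every $\eta$.*
3. *Fix $\delta>0$ and allow any $m$ and $\eta$. If $\Phi+\eta n^{-a}\le n^{-1/2-\delta}$, then $\mathrm{Len}\asymp n^{-1/2}$. If $\Phi+\eta n^{-a}\ge n^{-1/2+\delta}$, then $\sqrt n\,\mathrm{Len}\to\infty$.*

**Example.** Take $\beta=2$ and ignore logarithms. In dimension five with $m=n$, a poor predictor gives length $n^{-2/5}$. Root-$n$ length becomes possible once its error is below $n^{-1/8}$. By comparison, the usual product condition, with the ratio learned at rate $n^{-2/9}$, requires error $o(n^{-5/18})$ and takes that accuracy on faith.

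In dimension seven with $m=n$, even a perfect predictor leaves length $n^{-3/7}$. It yields root-$n$ length once $m$ exceeds $n^{3/2}$.

## 5 Discussion

With a known ratio, an untrusted predictor improves a variance. With a learned ratio, it can improve the exponent. Predictions and target covariates are also complements. For $d/4<\beta<d/3$, neither a perfect predictor nor unlimited target covariates alone permits honest root-$n$ inference, but together they do.

Some questions remain. Outside the root-$n$ region, the bounds can differ by a power of $n$ when $m\gg n$ and $\eta\gg n^{-1/4}$. The constant in (2) comes from Markov's inequality and is conservative, so we do not claim the efficiency bound of Anonymous (2027). Finally, the lower bound at $d/3$ uses very uneven covariate laws, and further assumptions on $P_X$ may lower that threshold.

## A Proofs and Technical Details

In Sections A.2 and A.3, $\lesssim$ hides constants depending only on $B$ and $\epsilon$. Afterwards, constants may depend on all fixed model parameters.

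### A.1 Ridge inequalities for a Poisson design

We use the Mecke formula (Last & Penrose, 2017, Chapter 4). For a Poisson process $\mathcal V$ with finite intensity $\lambda$ and a nonnegative or bounded $F$,

$$\mathbb E\sum_{x_1,\dots,x_p\in\mathcal V}^{\ne}F(x_1,\dots,x_p,\mathcal V)=\mathbb E\int F(x_1,\dots,x_p,\mathcal V+\delta_{x_1}+\dots+\delta_{x_p})\,d\lambda^p .$$

The sum is over distinct units, whose covariate values may coincide.

**Lemma A.1.** *Let $\psi$ take values in the unit ball of a Hilbert space of dimension $k\le\infty$. Put $S=\sum_{x\in\mathcal V}\psi_x\psi_x^\top$ and $G=\mathrm{Id}+S$. For a fixed vector $v$:*

*(a)* $\ \mathbb E\int(\psi^\top G^{-1}v)^2d\lambda\le4\min\{\mathbb E\,v^\top G^{-1}v,\ \int(\psi^\top v)^2d\lambda\}$.

*(b) If $v=\int w\psi\,d\lambda$, then* $\ \mathbb E\,v^\top G^{-1}v\le4\int w^2d\lambda$.

*(c)* $\ \mathbb E\iint(\psi_x^\top G^{-1}\psi_y)^2d\lambda^2\le16\min\{k,\int d\lambda\}$.

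*Proof.* The Sherman–Morrison formula gives

$$\psi^\top G^{-1}=(1+\psi^\top G^{-1}\psi)\,\psi^\top(G+\psi\psi^\top)^{-1}, \tag{3}$$

and the scalar factor lies in $[1,2]$. By Mecke, the left side of (a) is at most $4\mathbb E\,v^\top G^{-1}SG^{-1}v$. Since $G$ and $S$ commute, $G^{-1}SG^{-1}$ is dominated by both $G^{-1}$ and $S$. This proves (a).

For (b), Cauchy–Schwarz and (a) give

$$\mathbb E\,v^\top G^{-1}v=\mathbb E\int w\,\psi^\top G^{-1}v\,d\lambda\le\Big(\int w^2d\lambda\Big)^{1/2}\big(4\mathbb E\,v^\top G^{-1}v\big)^{1/2}.$$

For (c), let $K$ be the $2\times2$ Gram matrix of $\psi_x,\psi_y$ under $G^{-1}$. Adding both points to $\mathcal V$ replaces $K$ by $K(\mathrm{Id}+K)^{-1}$. Its off-diagonal entry is $K_{12}/\det(\mathrm{Id}+K)$, and this determinant is at most $4$. By Mecke, the left side of (c) is at most $16\,\mathbb E\operatorname{tr}(\mathsf H^2)$, where $\mathsf H=(\psi_x^\top G^{-1}\psi_y)_{x,y\in\mathcal V}$. The eigenvalues of $\mathsf H$ lie in $[0,1]$, and its rank is at most $\min(k,|\mathcal V|)$. ∎

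### A.2 The drift identity

*Proof of Proposition 3.1.* Write $\lambda=NP_X$, $\hat b=\hat b^{(0)}$, and $c=\sum_ic_i$. Since $b=\int(\Delta/N)\phi\,d\lambda$, Lemma A.1(b) gives $\mathbb E\,b^\top G^{-1}b\lesssim1/N$. The vector $\hat b$ is unbiased and independent of $G$, with $\mathbb E\|\hat b-b\|^2\lesssim1/N$. Hence

$$q:=\mathbb E\,\hat b^\top G^{-1}\hat b\lesssim1/N. \tag{4}$$

**Step 1: the target average.** Apply Lemma A.1(a) conditionally on $\hat b$. It gives $\mathbb E\int\hat g^2dQ_X\le4BNq\lesssim1$. Thus $\hat\theta$ differs from $\int(\tau_f+\hat g)\,dQ_X$ by $O(M^{-1/2})$ in $L_2$.

**Step 2: replacing an integral by a sum.** Let $G_x=G+\phi_x\phi_x^\top$ and $G_{xy}=G_x+\phi_y\phi_y^\top$. Define $U(x,\mathcal V)=r(x)\phi_x^\top G_x^{-1}\hat b$. By (3), $\int\hat g\,dQ_X=\int U\,d\lambda$. Put

$$\Xi=\sum_{x\in\mathcal V}U(x,\mathcal V-\delta_x)-\int U(x,\mathcal V)\,d\lambda(x).$$

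Let $D_yU(x)=U(x,\mathcal V+\delta_y)-U(x,\mathcal V)$. Expanding the square and applying Mecke gives

$$\mathbb E\,\Xi^2=\mathbb E\int U^2d\lambda+\mathbb E\iint D_yU(x)\,D_xU(y)\,d\lambda^2 .$$

The first term is at most $4B^2q$. The second is at most $\mathbb E\iint\{D_yU(x)\}^2d\lambda^2$. The resolvent identity and (3) give

$$|D_yU(x)|=r(x)\,|\phi_x^\top G_{xy}^{-1}\phi_y|\,|\phi_y^\top G_x^{-1}\hat b|\le2B\,|\phi_x^\top G_{xy}^{-1}\phi_y|\,|\phi_y^\top G_{xy}^{-1}\hat b|.$$

By Mecke and $\sum_x\mathsf H_{xy}^2\le1$, the second term is therefore at most

$$4B^2\,\mathbb E\sum_{y\in\mathcal V}(\phi_y^\top G^{-1}\hat b)^2\le4B^2q .$$

So $\mathbb E\,\Xi^2\lesssim1/N$.

**Step 3: using the ratio model.** Since $(G-\mathrm{Id})G^{-1}=\mathrm{Id}-G^{-1}$,

$$\sum_{x\in\mathcal V}U(x,\mathcal V-\delta_x)=c^\top\hat b-c^\top G^{-1}b-c^\top G^{-1}(\hat b-b)+\sum_{x\in\mathcal V}\tilde r(x)\phi_x^\top G^{-1}\hat b .$$

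We treat the four terms in order.

- The first is an average of $(r-\tilde r)R$. It differs from $\mathbb E_Q\Delta$ by $O(N^{-1/2}+\gamma)$ in $L_1$.
- The second equals $-\sum_ic_i^\top b_i$.
- The third has second moment $\lesssim N^{-1}\mathbb E\int(c^\top G^{-1}\phi)^2dP_X$. By Lemma A.1(a), this is $\lesssim(B+\gamma)^2/N$.
- The fourth has expected absolute value at most $\gamma\sqrt{Nq}\lesssim\gamma$, by Cauchy–Schwarz.

Finally, $\theta_Q=\mathbb E_Q\tau_f+\mathbb E_Q\Delta$. ∎

### A.3 Coverage and length

*Proof of Theorem 4.1.* Fix a block $i$ and put $\Gamma_i=b_i^\top W_i^{-1}b_i$. Note that $\|\psi_i\|\le1$ and $b_i=\int\psi_i\Delta\,dP_X$.

Lemma A.1(a), with $v=c_i$ and the source design, gives

$$\mathbb E\int(c_i^\top\psi_i)^2dP_X\le4\min\{C_i^2/N,\ A_i^2\}\lesssim s_i^2.$$

Because $|\Delta|\le2$ and $Q_X\le BP_X$, it follows that

$$\mathbb E|c_i^\top b_i|\lesssim s_i,\qquad \mathbb E\,c_i^\top W_ic_i\lesssim C_i^2+ms_i^2. \tag{5}$$

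Now condition on $\mathcal V$ and apply Lemma A.1 to $\mathcal W$, whose intensity is $MQ_X$, with features $\psi_i$. Part (b), with $w=\Delta/(Mr)$, gives

$$\mathbb E\,\Gamma_i\le4B\|\Delta\|^2/M. \tag{6}$$

Given $(\mathcal V,\mathcal W)$, the statistic $\hat\Gamma_i$ is a bilinear form in two independent sample means. Its mean is $\Gamma_i$, and its variance is at most a constant times

$$\frac1N\int(\psi_i^\top W_i^{-1}b_i)^2dP_X+\frac1{N^2}\iint\{\psi_i(x)^\top W_i^{-1}\psi_i(y)\}^2dP_X(x)\,dP_X(y).$$

Use $P_X\le BQ_X$, parts (a) and (c) of Lemma A.1, and (6). The result is

$$\mathbb E(\hat\Gamma_i-\Gamma_i)^2\lesssim\frac1{NM^2}+\frac{\min(k_i,M)}{N^2M^2}\lesssim u_i^2. \tag{7}$$

Apply Markov's inequality at level $\alpha/(6J)$ to each of $|c_i^\top b_i|$, $c_i^\top W_ic_i$, and $|\hat\Gamma_i-\Gamma_i|$. With probability at least $1-\alpha/2$, for all $i$,

$$|c_i^\top b_i|\lesssim\frac J\alpha s_i,\qquad c_i^\top W_ic_i\lesssim\frac J\alpha(C_i^2+ms_i^2),\qquad \Gamma_i\lesssim\frac J\alpha(\hat\Gamma_i^++u_i).$$

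Cauchy–Schwarz gives $|c_i^\top b_i|^2\le(c_i^\top W_ic_i)\Gamma_i$. For large enough $\kappa$, the sum in (2) therefore bounds the drift on this event. Proposition 3.1 and Markov's inequality bound the remaining error with probability $1-\alpha/2$. This proves coverage.

By (6) and (7), $\mathbb E\,\hat\Gamma_i^+\lesssim\|\Delta\|^2/m+u_i$. Jensen's inequality in (2) now gives the length bound. ∎

### A.4 Multiscale features

*Proof of Theorem 4.2.* Discard target covariates beyond $n^2$, so that $m=\bar m$. Let $j_0$ and $j_1$ be the least integers with $2^{j_0d}\ge n$ and $2^{j_1d}\ge n^2$.

Let $r_j$ be the piecewise Taylor polynomial of $r$ of degree $\ell$, expanded at the centers of the dyadic cubes of side $2^{-j}$. Put $r_{-1}=0$. Then $\sup|r-r_j|\lesssim2^{-j\beta}$. On each level-$j$ cube, $r_j-r_{j-1}$ is a polynomial bounded by $O(2^{-j\beta})$. By equivalence of norms, its coefficients in rescaled local coordinates obey the same bound.

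The level-$j$ feature vector has one slot per cube. It places the local monomials of $x$ in the slot containing $x$ and zero elsewhere. Normalize it by a constant to have norm at most one. Concatenate levels $0,\dots,j_1$ and divide by $\sqrt{j_1+1}$ to obtain $\phi$. With $k=2^{jd}$, the coefficient vector of $r_j-r_{j-1}$ has squared norm $\lesssim k^{1-2a}\log n$.

Merge levels $0,\dots,j_0$ into one block, and make each later level its own block. Since $a<1/2$, the squared norms in the merged block sum to $O(n^{1-2a}\log n)$. Assumption 3.1 then holds with $J\lesssim\log n$ and $\gamma\lesssim n^{-2a}\le\Phi$. Every block has dimension $k\ge n$ and satisfies

$$s_i\lesssim k^{-a}\sqrt{\log n},\qquad C_i\lesssim k^{1/2-a}\sqrt{\log n}.$$

The block terms in Theorem 4.1 thus total at most a constant times $(\log n)^{5/2}\sup_{k\ge n}t(k)$, where

$$t(k)=k^{-a}\min\Big\{1,\ \big(1+\sqrt{k/m}\big)\Big(\eta+\frac{\min(k,m)^{1/4}}{\sqrt n}\Big)\Big\}.$$

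Put $v^2=\eta^2+\sqrt m/n\le2$, so that $\Phi=(v^2/m)^a$.

For $k\ge m$, the inequality $\min(1,x)\le x^{2a}$ gives $t(k)\lesssim\Phi$.

For $n\le k\le m$, we have $t(k)\lesssim\eta n^{-a}+k^{1/4-a}n^{-1/2}$. If $a\le1/4$, the last term is at most $m^{-a}v\lesssim\Phi$. If $a>1/4$, it is at most $n^{-1/4-a}$, which remains $O(n^{-1/2})$ after multiplication by the logarithm. ∎

### A.5 Common setup for the lower bounds

All constructions use finitely many covariate values, with

$$Y(0)=f_0(X),\qquad Y(1)=f_1(X)+Z/4,\qquad Z\in\{-1,1\}.$$

Writing $z(x)=\mathbb E(Z\mid X=x)$, we have $\Delta=z/4$.

Given $K$, place at most $2K+1$ atoms on a grid with spacing of order $K^{-1/d}$. Put

$$A=c_1K^{-a},$$

where $c_1\le1/4$ is a small constant. Any ratio values within $2A$ of one extend to $[0,1]^d$ by adding disjoint smooth bumps to the constant one. The sum of the bumps has Hölder norm $O(AK^{a})=O(c_1)$. For small $c_1$, Assumptions 2.2 and 2.3 hold, even after multiplying the ratio by a constant in $[1-A,1+A]$.

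**Lemma A.2 (Two priors).** *Consider two priors on the model and two sets of real numbers at distance $s$. Suppose that, with probability at least $0.98$, the first prior has $\|\Delta\|\le\eta$ and $\theta_Q$ in the first set. Suppose that, with probability at least $0.98$, the second prior has $\theta_Q$ in the second set. If the mixture laws of the data are within total variation $0.05$, then $\mathrm{Len}(n,m,\eta)\ge s/3$.*

*The mixtures may instead be compared in an auxiliary experiment that produces correctly distributed samples on an event of probability at least $0.99$.*

*Proof.* Apply an honest interval, and report the empty set if sample production fails. Coverage is at least $0.74$. Under the first prior, with probability at least $0.72$, the predictor error is at most $\eta$ and the interval meets the first set. Under the second prior, the interval meets the second set with probability at least $0.72$. It therefore does so with probability at least $0.67$ under the first. Both events hold with probability at least $0.39$, and then the length is at least $s$. ∎

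For the parametric term, use one atom and compare $z=0$ with $z=c/\sqrt n$. The Kullback–Leibler divergence is $O(c^2)$, so $\mathrm{Len}\gtrsim n^{-1/2}$. We may now assume $n\ge100$. We may also disregard any term that is at most a fixed multiple of $n^{-1/2}$.

### A.6 Bounds that hold when the target law is known

Let $Q_X$ be uniform on $K$ pairs of atoms $x_{j,s}$, where $s=\pm1$. Draw independent uniform signs $\xi_j$. For $|\delta|\le1/4$, set

$$P_X(x_{j,s})=\frac{1+\xi_jsA}{2K},\qquad z(x_{j,s})=\frac{\xi_js\delta}{1+\xi_jsA}.$$

For every choice of signs, $\|\Delta\|\le|\delta|$ and

$$\theta_Q=\mathbb E_Q\tau_f-\frac{A\delta}{4(1-A^2)}. \tag{8}$$

The target sample and the source pair indices carry no information about $\delta$. Given $l$ source units in one pair, their mixture density relative to the law with $A=\delta=0$ is

$$p_\delta=\frac12\sum_{\xi=\pm1}\prod_{i=1}^l\{1+\xi s_i(A+\delta T_iZ_i)\}.$$

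For $l\le1$, this equals one.

**A perfect predictor.** Take $K=100n^2$ and compare $\delta=0$ with $\delta=1/4$. The mixtures agree unless some pair is sampled twice, which has probability at most $1/200$. Lemma A.2 and (8) give $\mathrm{Len}\gtrsim n^{-2a}$. This proves the $\Phi$ term when $m\ge n^2$.

**An imperfect predictor.** Compare $\delta=\eta/4$ with $-\delta$. Under the reference law,

$$\mathbb E\,p_\delta p_{\delta'}=\sum_{i\text{ even}}\binom li\big(A^2+\delta\delta'/2\big)^i .$$

Put $x_\pm=A^2\pm\delta^2/2$. For even $i\ge2$, we have $x_+^i-x_-^i\le x_+^2-x_-^2=2A^2\delta^2$, because $x_+\le1/2$. Hence $\mathbb E(p_\delta-p_{-\delta})^2\le2^{l+2}A^2\delta^2$.

Also $p_{-\delta}\ge2^{-l}$. The chi-square divergence within the pair, and hence its Kullback–Leibler divergence, is at most $4^{l+1}A^2\delta^2\mathbf 1\{l\ge2\}$. For $K\ge n$ and $l\sim\mathrm{Binomial}(n,1/K)$,

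$$\mathbb E\big[4^l\mathbf 1\{l\ge2\}\big]\le\mathbb E\Big[\binom l24^l\Big]\le\frac{8n^2}{K^2}(1+3/K)^n\lesssim\frac{n^2}{K^2}.$$

Pairs are independent given the indices, so the total divergence is $O(n^2A^2\delta^2/K)$.

If $\eta\le n^{a-1/2}$, the last term of Theorem 4.3 is at most $n^{-1/2}$. Otherwise take $K=\lceil(n\eta)^{2/(1+2a)}\rceil\ge n$. The divergence is then $O(c_1^2)$. Pinsker's inequality, Lemma A.2, and (8) give

$$\mathrm{Len}\gtrsim\eta K^{-a}\asymp(\eta n^{-2a})^{1/(1+2a)}.$$

### A.7 Hiding predictor error behind heavy atoms

It remains to prove the $\Phi$ term for $n\le m\le n^2$. Under one prior, the predictor will be badly wrong on many light atoms. A small number of heavier atoms will conceal this.

**Step 1: parameters.** Set

$$w=\max\{\eta^2,\sqrt m/n\}\le1,\qquad K=\lceil m/w\rceil\le2n^2,\qquad \omega=m/K\le w.$$

Then $A\asymp\Phi$. Choose an integer $D\asymp\log n$ such that $Ke^{48}2^{-D}\le0.01$. Put $\lambda_0=c_0D^{-8}\omega$, where $c_0$ is a small absolute constant.

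Each of $K$ atoms has a parameter $(\lambda,\rho,\nu)$ with $0<\lambda\le1$, $|\rho|\le A\lambda$, and $|\nu|\le\lambda+\rho$. Give it unnormalized target mass $\lambda/m$, unnormalized source mass $(\lambda+\rho)/m$, and

$$z=\nu/(\lambda+\rho).$$

Add an atom $x_0$ with both masses equal to one and $z=0$. Normalize by the total masses $S_Q,S_P\ge1$. Since $S_P/S_Q\in[1-A,1+A]$, every such law belongs to the model.

**Step 2: moment matching.** Define two distributions for light atoms:

- $\mu_0$ is uniform on the two points $(\lambda_0,\pm A\lambda_0,0)$.
- $\mu_1$ is uniform on the two points $(\lambda_0,\pm A\lambda_0,\mp\lambda_0/2)$.

Heavy atoms take parameters in the box

$$\mathcal B=[D^{-2},1]\times[-g,g]\times[-h,h],\qquad g=AD^{-2},\quad h=\sqrt{\lambda_0}.$$

On $\mathcal B$, we have $|\rho|\le A\lambda$ and

$$|z|\le2hD^2\le1,\qquad \frac{\nu^2}{\lambda+\rho}\le2\lambda_0D^2\le2c_0\omega. \tag{9}$$

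Let $F$ be a polynomial of degree at most $D$ with $|F|\le1$ on $\mathcal B$. By Chebyshev's extremal inequality in the variable $\lambda$,

$$|F|\le\Big(\frac{D+1}{D-1}\Big)^D\le9\quad\text{on }[0,1]\times[-g,g]\times[-h,h].$$

This larger box contains the supports of $\mu_0$ and $\mu_1$. Markov's polynomial inequality, $\sup|p'|\le(D^2/h)\sup|p|$ on $[-h,h]$, gives $|F_{\rho\nu}|\le9D^4/(gh)$ and $|F_{\nu\nu}|\le9D^4/h^2$ there. Taylor expansion in $\nu$ now yields

$$|(\mu_1-\mu_0)F|\le\frac{A\lambda_0^2}{2}\cdot\frac{9D^4}{gh}+\frac{\lambda_0^2}{8}\cdot\frac{9D^4}{h^2}\le9D^4\lambda_0.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $\mathcal B$ that agrees with $\mu_1-\mu_0$ on polynomials of degree at most $D$ and satisfies

$$\|\sigma\|\le9D^4\lambda_0\le9c_0\omega. \tag{10}$$

In particular, $\int d\sigma=\int\nu\,d\sigma=0$. Let $\bar\sigma$ be the sum of $|\sigma|$ and its reflection under $\nu\mapsto-\nu$. Then

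$$\pi_0=\frac{\mu_0+\bar\sigma}{1+2\|\sigma\|},\qquad \pi_1=\frac{\mu_1+\bar\sigma-\sigma}{1+2\|\sigma\|}$$

are probability measures with the same moments through degree $D$. The measure $\pi_0$ is symmetric in $\nu$. Under prior $i$, draw the $K$ parameters independently from $\pi_i$.

**Step 3: the mixtures are close.** Observe Poisson samples whose intensities are $4m$ and $4n$ times the unnormalized target and source laws. They contain at least $m$ and $n$ units except with probability $8/(9n)\le0.01$. Given the totals, the units are iid from the normalized laws. This is an auxiliary experiment allowed by Lemma A.2.

With $t=n/m$, each random atom produces four independent counts: target units, controls, and treated units with $Z=1$ or $Z=-1$. Their means are

$$4\lambda,\qquad 2t(\lambda+\rho),\qquad t(\lambda+\rho+\nu),\qquad t(\lambda+\rho-\nu).$$

These are nonnegative linear functions of the parameter, with sum at most $12$.

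Expand the exponential in the joint probability mass function. Summed over all count vectors, the terms of degree $j$ have total absolute value at most $24^j/j!$. Terms of degree at most $D$ have the same expectation under both priors. The total variation distance over all $K$ atoms is therefore at most

$$K\sum_{j>D}\frac{24^j}{j!}\le Ke^{48}2^{-D}\le0.01.$$

**Step 4: the predictor is accurate under the first prior.** Under $\pi_0$, only heavy atoms have $\nu\ne0$. Equations (9) and (10) give

$$\mathbb E\|\Delta\|^2\le\frac Km\cdot2\|\sigma\|\cdot2c_0\omega\le36c_0^2\omega.$$

If $w=\eta^2$, then $\|\Delta\|\le\eta$ with probability at least $0.99$ for small $c_0$.

Otherwise $\omega\le\sqrt m/n$. In this case replace $\pi_0$ by its image under $\nu\mapsto0$, which makes the predictor exactly correct. We check that this barely changes the data law.

Reveal $(\lambda,\rho,|\nu|)$ from the original draw in both experiments. By symmetry, the sign of $\nu$ is uniform. The conditional chi-square divergence for one atom is

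$$\cosh\Big(\frac{2t\nu^2}{\lambda+\rho}\Big)-1\le16c_0^2t^2\omega^2,$$

and it is zero for light atoms. The chi-square divergence for all atoms is consequently at most

$$\exp\big(K\cdot18c_0\omega\cdot16c_0^2t^2\omega^2\big)-1\le e^{288c_0^3}-1,$$

since $K\omega t^2\omega^2=n^2\omega^2/m\le1$. For small $c_0$, the replacement costs at most $0.01$ in total variation.

**Step 5: the effects are separated.** We have $\theta_Q=V/S_Q$, where

$$V=\tau_f(x_0)+\frac1m\sum_{j=1}^K\lambda_j\{\tau_f(x_j)+z_j/4\},\qquad S_Q=1+\frac1m\sum_{j=1}^K\lambda_j.$$

Both priors have the same $\mathbb E\lambda$, which is at most $\lambda_0+2\|\sigma\|\le19c_0\omega$. Thus $\mathbb ES_Q\le2$. Since $\lambda^2\le\lambda$, both $V$ and $S_Q$ have variance $O(1/m)$. As $S_Q\ge1$ and $|V|\le S_Q$, the effect $\theta_Q$ is within $O(m^{-1/2})$ of $\mathbb EV/\mathbb ES_Q$ in $L_2$.

Under the first prior, $\mathbb E(\lambda z)=0$, with or without the replacement in Step 4. For the second prior,

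$$\int\lambda z\,d\mu_1=\frac{A\lambda_0}{2(1-A^2)}\ge\frac{A\lambda_0}2,\qquad\int\lambda z\,d\bar\sigma=0.$$

Moreover, $\lambda z=\nu-\rho z$ and $\int\nu\,d\sigma=0$. Hence

$$\Big|\int\lambda z\,d\sigma\Big|\le\|\sigma\|\cdot g\cdot2hD^2\le18\sqrt{c_0}\,A\lambda_0.$$

For small $c_0$, the two values of $\mathbb EV/\mathbb ES_Q$ therefore differ by at least a constant times

$$KA\lambda_0/m=c_0D^{-8}A\asymp(\log n)^{-8}\Phi.$$

If this is $O(n^{-1/2})$, the parametric bound already suffices. Otherwise, Chebyshev's inequality places $\theta_Q$ within a quarter of the separation from its center, with probability at least $0.99$ under each prior. Lemma A.2 gives $\mathrm{Len}\gtrsim(\log n)^{-8}\Phi$.

Together with Sections A.5 and A.6, this proves Theorem 4.3. ∎

### A.8 Comparing the bounds

*Proof of Corollary 4.2.* If $\eta\le n^{-1/4}$, then $\eta^2/\bar m\le1/(n\sqrt{\bar m})$, so $\Phi\asymp(n\sqrt{\bar m})^{-a}$. Also $\eta n^{-a}\le n^{-a-1/4}$. This is at most $n^{-2a}\le\Phi$ when $a\le1/4$, and polynomially smaller than $n^{-1/2}$ when $a>1/4$. This proves part 1.

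If $m\asymp n$, then $\eta n^{-a}\le(\eta^2/n)^a\lesssim\Phi$. This proves part 2.

Part 3 follows from Theorems 4.2 and 4.3 and the identity

$$(\eta n^{-2a})^{1/(1+2a)}=n^{-1/2}\big(\sqrt n\,\eta n^{-a}\big)^{1/(1+2a)}.\qquad∎$$
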